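# The Memory Needed to Control a Predictive Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observable Markov decision process, a finite automaton can earn almost the optimal long-run average reward. We show that this fails for Predictive State Representations (PSRs), and we find what replaces it. Policies of finite rank do not help: on every PSR, each of them is matched to within any $\epsilon$ by a deterministic automaton. Already at rank three, the optimal average reward can be close to 1 while all such policies earn 0. For every process of rank $k\ge2$, a controller with $t^{(k-2)/2+o(1)}$ memory states at time $t$ is nearly optimal. For $k\ge5$ the exponent cannot be lowered below $(k-3)/2$, even if memory is measured by rank. Finally, no enumerable class of policies with computable average rewards is nearly optimal for all PSRs.

## 1. Introduction

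An agent builds a model of its environment in order to act there. If the agent lives through a single history, with no way to start over, a natural measure of success is the average reward along that history. A basic question is how much the agent must remember to do well by this measure.

For partially observable Markov decision processes (POMDPs) the answer is known. Building on Rosenberg et al. (2002) and Venel and Ziliotto (2016), Chatterjee et al. (2022) proved that in every finite POMDP, a deterministic finite automaton comes within any $\epsilon$ of the optimum. As a result, an algorithm can approximate the optimum from below.

PSRs replace the latent state by a vector of predictions, and they describe strictly more systems than POMDPs (Jaeger, 2000; Littman et al., 2001; Singh et al., 2004). Discounted planning carries over to them with little change (James et al., 2004). Wiewiora (2005) introduced a matching class of *linear policies*, which predict their own actions from a finite-dimensional vector. He showed that a PSR coupled with a linear policy again has finite rank, and proposed the class as a common framework for analyzing policies. This raises two questions. Can linear policies earn more than automata? Are they enough to control a PSR?

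Other work has compared linear and finite-state systems in different ways. Barry et al. (2014) showed that a reachability problem that is decidable for POMDPs is undecidable for their quantum analogue. Lumbreras et al. (2026) give a process whose discounted values are misjudged, along one trajectory, by every finite classical model. Cifuentes et al. (2026) show that quantum automata do not beat deterministic ones at predicting sequences, where the automaton has no effect on its input. Kutay et al. (2026) bound the discounted loss caused by limited memory in a POMDP. To our knowledge, it was not known whether finite memory suffices for the long-run control of a PSR.

In this work, we answer both questions in the negative (Theorems 1 and 5). We then show that nearly optimal control of a rank $k$ process takes $(k/2+O(1))\log_2 t$ bits of memory at time $t$ in the worst case (Theorems 3 and 4). Our two bounds on the coefficient differ by $1/2$. We also show that the failure of linear policies is shared by every enumerable class of policies that can be evaluated (Theorem 6).

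### 1.1. Processes and Policies

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, and let $\mathcal U=\mathcal A\times\mathcal O$. A history is a finite string over $\mathcal U$. We write $h_t$ for the history after $t$ steps and $\emptyset$ for the empty history.

A *process* is a function $x$ that gives the probability of the observations in a history when its actions are supplied. A *policy* is a function $b$ that gives the probability of the actions when the observations are supplied. Formally, both are nonnegative, $x(\emptyset)=b(\emptyset)=1$, the value $b(hao)=b(ha)$ does not depend on $o$, and

$$\sum_o x(hao)=x(h),\qquad \sum_a b(ha)=b(h).$$

The coupled system is the law $\Pr_{x,b}$ on infinite sequences that gives each prefix $h$ probability $x(h)b(h)$.

As usual for PSRs, the reward is observed: it is a function $r:\mathcal U\to[0,1]$. Let $r_t$ be the reward at step $t$ and let $R_t=r_1+\dots+r_t$. The average reward and the *gain* are

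$$\rho=\liminf_{t\to\infty}R_t/t,\qquad J(x,b)=E_{x,b}[\rho].$$

The process to be controlled is called $x_0$. Its optimal gain is $J^*=\sup_bJ(x_0,b)$.

For any function $z$ on histories, define the shift $z^h(w)=z(hw)$. When $z(h)>0$, let $z|h=z^h/z(h)$. Given $h$, the future of the coupled system has law $\Pr_{x|h,\,b|h}$. Deleting a finite prefix does not change $\rho$.

### 1.2. Rank and Memory

The *rank* of a process or policy is the dimension of the span of its shifts. A process has rank $k$ when its minimal linear PSR has $k$ core tests. A policy is *linear* if its rank is finite. Wiewiora cuts histories after an action instead of after an observation, which gives the same class.

Let $V$ be the span of the shifts of a finite rank process $x_0$. We call the processes in $V$ *states*. They form a compact convex set $S$ that is closed under conditioning. Fix a basis of $V$ consisting of states, and let $\|\cdot\|$ be the $\ell_1$ norm in this basis.

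A linear relation among states holds among their coupled laws as well, since it holds on prefixes. So for every policy $b$ and every measurable $\varphi$ with values in $[0,1]$, the map $y\mapsto E_{y,b}[\varphi]$ extends to a linear functional on $V$, and

$$\big|E_{x,b}[\varphi]-E_{y,b}[\varphi]\big|\le\|x-y\|.\tag{1}$$

Expectations are linear in the policy for the same reason.

An *automaton* is a deterministic policy with finitely many memory states. Its action depends on the memory state, and its next memory state depends on the current one and the observation. A *controller* may also randomize, use a different rule at each time, and have a number of memory states that grows with time.

Our lower bound uses a more generous measure of memory:

$$\operatorname{rank}_t(b)=\dim\operatorname{span}\{b^h:|h|=t\}.$$

A controller with $N$ memory states at time $t$ has $\operatorname{rank}_t\le N$, because each $b^h$ is a combination of the policies that continue from those states. Similarly, a quantum memory of dimension $D$ gives $\operatorname{rank}_t\le D^2$.

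## 2. Linear Policies

A linear policy can carry a continuous quantity, such as an angle, and update it exactly forever. One might expect this to let it stay synchronized with a process in a way that no automaton can. Rounding the quantity is not safe, because small errors may cause irreversible damage over an infinite history. We show that only a finite amount of synchronization ever matters.

### 2.1. Interchangeable States

We use the Zariski topology on a finite-dimensional real vector space. Its closed sets are the common zeros of families of polynomials. Each closed set is the union of finitely many maximal irreducible closed sets, called its components. An irreducible set that is covered by finitely many closed sets lies in one of them. Bell and Smertnig (2021) use the components of a similar closure to give finite structure to a weighted automaton. We take the closure of the process and the policy together.

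**Lemma 1** *Let $x$ and $b$ have finite rank, and suppose $\Pr_{x,b}(\rho\ge\gamma)=1$. There are a finite set $I$, transitions $i\mapsto i\cdot u$ for $u\in\mathcal U$, and finite-dimensional spaces $X_i$ spanned by processes and $B_i$ spanned by policies, such that:*

1. *$x\in X_{i_0}$ and $b\in B_{i_0}$ for some $i_0$;*
2. *the shift by $u$ maps $X_i$ into $X_{i\cdot u}$ and $B_i$ into $B_{i\cdot u}$;*
3. *$\Pr_{y,c}(\rho\ge\gamma)=1$ for every process $y\in X_i$ and every policy $c\in B_i$.*

**Proof:** The set $P=\{(x^h,b^h):h\in\mathcal U^*\}$ lies in a finite-dimensional space. Let $Z_i$, for $i\in I$, be the components of its Zariski closure, and let $P_i=P\cap Z_i$. The closures of the $P_j$ cover $Z_i$, so one of them contains $Z_i$, and maximality forces $j=i$. Thus $P_i$ is dense in $Z_i$.

Let $X_i$ and $B_i$ be the spans of the first and second coordinates of $P_i$. Subspaces are closed, so $Z_i$ gives the same spans. The shift by $u$ is linear and maps $P$ into $P$. It therefore maps $Z_i$ into some component, which we name $Z_{i\cdot u}$. This proves the first two claims.

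For the third, fix $i$ with $X_i$ and $B_i$ nonzero. Let $\bar y$ be the average of a basis of $X_i$ consisting of processes. Let $\bar c$ be the average of a basis of $B_i$ consisting of policies. Put $\nu=\Pr_{\bar y,\bar c}$.

Each $y\in X_i$ is bounded in absolute value by a constant multiple of $\bar y$, and each $c\in B_i$ by a multiple of $\bar c$. The identities in Section 1.1 then show that

$$y(h_t)/\bar y(h_t)\qquad\text{and}\qquad c(h_t)/\bar c(h_t)$$

are bounded martingales under $\nu$. For almost every sequence $\omega$ they converge for all basis elements, and hence for all $y$ and $c$. Call the limits $\xi_\omega(y)$ and $\zeta_\omega(c)$. Both are linear functionals. By bounded convergence, when $y$ is a process and $c$ is a policy,

$$\frac{d\Pr_{y,c}}{d\nu}(\omega)=\xi_\omega(y)\,\zeta_\omega(c).\tag{2}$$

Now take $(x^h,b^h)\in P_i$. Either one coordinate is zero, or $h$ has positive probability and $\Pr_{x|h,\,b|h}(\rho<\gamma)=0$. In both cases $\xi_\omega(x^h)\zeta_\omega(b^h)=0$ for almost every $\omega$ with $\rho<\gamma$. Since $P_i$ is countable, almost every such $\omega$ satisfies this on all of $P_i$, and so on all of $Z_i$.

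For these $\omega$, the irreducible set $Z_i$ is covered by the two closed sets $\{\xi_\omega=0\}$ and $\{\zeta_\omega=0\}$. It lies in one of them. So either $\xi_\omega$ vanishes on all of $X_i$, or $\zeta_\omega$ vanishes on all of $B_i$. The density (2) is therefore zero almost everywhere on $\{\rho<\gamma\}$, for every pair $y,c$. $\square$

The third claim includes pairs $y,c$ that never occur together in the coupled system. A controller may therefore forget everything except the index $i$.

### 2.2. From Linear Policies to Automata

We now restart the policy at regular intervals. Chatterjee et al. (2022) use such restarts for POMDPs, keeping track of subsets of the latent states. A PSR has no latent states, and the indices of Lemma 1 take over that role.

**Lemma 2** *Under the assumptions of Lemma 1, for every $\epsilon>0$ there is an automaton $\sigma$ with $\Pr_{x,\sigma}(\rho\ge\gamma-\epsilon)=1$.*

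**Proof:** Call $i$ *live* if $X_i$ and $B_i$ are nonzero. For live $i$, take $\bar y_i$ and $\bar c_i$ as in the previous proof. The processes in $X_i$ form a bounded set. So there is one constant $C$ such that $y\le C\bar y_i$ for every live $i$ and every process $y\in X_i$.

Let $\varphi_L=\max(0,\gamma-R_L/L)$. By Lemma 1, $\varphi_L\to0$ almost surely under $\Pr_{\bar y_i,\bar c_i}$. Choose $L$ so that its expectation is at most $\epsilon/C$ for every live $i$.

By drawing its action for every history in advance, we can write the first $L$ steps of $\bar c_i$ as a mixture of deterministic policies. Each of these generates only strings $w$ with $\bar c_i(w)>0$. One of them, $\sigma_i$, has $E_{\bar y_i,\sigma_i}[\varphi_L]\le\epsilon/C$. It follows that

$$E_{y,\sigma_i}[R_L/L]\ge\gamma-\epsilon\quad\text{for every process }y\in X_i.$$

The automaton starts at index $i_0$ and works in blocks of $L$ steps. At index $i$ it plays $\sigma_i$, records the resulting string $w$, and moves to index $i\cdot w$.

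Suppose that a block starts at a live index $i$, with the process in a state $y\in X_i$. Almost surely $y^w$ and $\bar c_i^{\,w}$ are nonzero. So $i\cdot w$ is live and $y|w\in X_{i\cdot w}$. By induction, every block has conditional expected average reward at least $\gamma-\epsilon$. The strong law for bounded martingale differences completes the proof. $\square$

**Theorem 1** *For every finite rank process $x_0$, every linear policy $b_0$ and every $\epsilon>0$, there is an automaton $\sigma$ with $J(x_0,\sigma)\ge J(x_0,b_0)-\epsilon$.*

**Proof:** Let $B$ be the compact set of policies in the span of the shifts of $b_0$. For each multiple $\gamma$ of $\epsilon$ in $[0,1]$, define $F_\gamma(x,b)=\Pr_{x,b}(\rho\ge\gamma)$ on $S\times B$. This function is bilinear, and hence continuous. Let $K_\gamma$ be the set where it equals 1.

Under $\Pr_{x_0,b_0}$, Lévy's zero-one law says that $F_\gamma(x_0|h_t,\,b_0|h_t)$ converges almost surely to the indicator of $\{\rho\ge\gamma\}$. On that event, compactness implies that the pair $(x_0|h_t,\,b_0|h_t)$ approaches $K_\gamma$.

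Let $\gamma_t$ be the largest of our levels $\gamma$ for which some $(x,b)\in K_\gamma$ has $\|x-x_0|h_t\|\le\epsilon$. The level 0 always qualifies. Then $\liminf\gamma_t\ge\rho-\epsilon$ almost surely. By Fatou's lemma there is a time $T$ with $E[\gamma_T]\ge J(x_0,b_0)-2\epsilon$.

Since $\gamma_T$ is a function of $h_T$, some deterministic policy for the first $T$ steps makes $E[\gamma_T]$ at least as large. Play that policy. Then choose a pair $(x,b)$ that witnesses $\gamma_T$, and run the automaton that Lemma 2 provides for it. By (1), the gain from this point is at least $\gamma_T-2\epsilon$.

There are finitely many histories of length $T$, so the whole policy is an automaton. It loses at most $4\epsilon$, and we rescale $\epsilon$. $\square$

### 2.3. Discounted Rewards

With discounting, approximation by automata is trivial, since the distant future can be ignored. The meaningful question is whether linear policies can be exactly optimal when automata cannot. The proof below uses reduction to a finite field, as in Mal'cev's theorem on linear groups.

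**Theorem 2** *If a linear policy maximizes the expected discounted reward of a process, then so does an automaton.*

**Proof:** Write the optimal linear policy as $b(u_1\dots u_t)=vM_{u_1}\cdots M_{u_t}m$, with real vectors and matrices. Their entries, together with 1, generate a finitely generated subring of $\mathbb R$. Its quotient by a maximal ideal is a finite field $\mathbb F$.

The automaton stores the image of $vM_{u_1}\cdots M_{u_t}$ over $\mathbb F$. It maintains the property that $b(h_t)$ is nonzero in $\mathbb F$, which holds initially because $b(\emptyset)=1$. Since $b(h)=\sum_ab(ha)$, some action has $b(ha)$ nonzero in $\mathbb F$. The stored vector determines the first such action, and the automaton plays it. The property survives because $b(hao)=b(ha)$ for every $o$. Thus the automaton plays $a$ after $h$ only if $b(ha)>0$.

The loss of any policy is the expected discounted sum of the gaps between the optimal value and the optimal action value of the chosen action. These gaps are nonnegative. Since $b$ is optimal, they vanish whenever $x_0(h)b(ha)>0$. So the automaton has no loss. $\square$

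## 3. Sufficient Memory

We next construct a nearly optimal controller for any process of finite rank.

### 3.1. Traps

**Definition 1** *A state $\tau$ is a $\gamma$-trap if $\Pr_{\tau,b}(\rho\ge\gamma)=0$ for every policy $b$.*

**Lemma 3** *If there is no $\gamma$-trap, then for every $\epsilon>0$ some randomized finite-state controller, with a rule that does not depend on time, earns $\rho\ge\gamma-\epsilon$ almost surely from every state.*

**Proof:** Let $D_n$ be the event that $R_t\ge(\gamma-\epsilon/2)t-n$ for all $t$. These events increase with $n$, and their union contains $\{\rho\ge\gamma\}$. So the open sets $\{y:\Pr_{y,b}(D_n)>0\}$, over all $b$ and $n$, cover $S$. Take a finite subcover and average its policies. This gives one policy $b$, one $n$ and one $\kappa>0$ with $\Pr_{y,b}(D_n)\ge\kappa$ for every $y\in S$.

The controller runs $b$ until the inequality defining $D_n$ fails or $L$ steps have passed. It then starts $b$ afresh. A run of length $\ell$ earns at least $(\gamma-\epsilon/2)\ell-n-1$. Given the past, each run has expected length at least $\kappa L$. The strong law for martingale differences gives $\rho\ge\gamma-\epsilon/2-(n+1)/(\kappa L)$ almost surely. Now take $L$ large. $\square$

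**Corollary 1** *If a finite rank process has a reset action, which always returns it to $x_0$, then automata come arbitrarily close to $J^*$.*

**Proof:** By linearity, the reset leads to $x_0$ from every state. So there is no $\gamma$-trap with $\gamma<J^*$. The controller of Lemma 3 is a linear policy, and Theorem 1 applies. $\square$

### 3.2. A Small Reward Counter

Our controller must follow its own average reward, and storing $R_t$ would take too many states. We use a sampled count, in the spirit of Morris (1978).

Let $q_t=\log^2(t+8)/(t+8)$, a decreasing sequence in $(0,1)$. The counter holds $n_t$ tokens, with $n_0=0$. After reward $r_t$ is received, each token survives independently with probability $q_t/q_{t-1}$. One new token is added with probability $q_tr_t$. The estimate of the average reward is $e_t=n_t/(tq_t)$.

**Lemma 4** *Almost surely $e_t-R_t/t\to0$, even if the actions depend on the counter.*

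**Proof:** Fix $T$ and $0<s\le1/2$, and let $\theta=\pm sq_T$. For $t\le T$, given the past and $r_t$,

$$E\big[(1+\theta/q_t)^{n_t}\big]=(1+\theta/q_{t-1})^{n_{t-1}}(1+\theta r_t).$$

So $(1+\theta/q_t)^{n_t}\exp(-\theta R_t)$ is a positive supermartingale that starts at 1. By Markov's inequality, except with probability $2\exp(-s^2Tq_T)$, both choices of sign satisfy

$$e_T\log(1\pm s)\le\pm sR_T/T+s^2.$$

Since $\log(1\pm s)\ge\pm s/(1\pm s)$, these inequalities give $|e_T-R_T/T|\le3s$. The exceptional probabilities are summable in $T$, so the Borel-Cantelli lemma applies for each $s$. $\square$

### 3.3. The Controller

We need a theorem of Bronshtein and Ivanov (1975). If $\Lambda$ is a convex subset of a fixed ball in $\mathbb R^n$ and $0<\delta\le1$, then there are $O(\delta^{-(n-1)/2})$ points of $\Lambda$ whose convex hull comes within $\delta$ of every point of $\Lambda$. The constant depends only on $n$ and the ball.

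We apply this to sets of value functionals. The controller moves at random among the chosen functionals, as the bounded controllers of Poupart and Boutilier (2003) do.

**Theorem 3** *For every process of rank $k\ge2$ and every $\epsilon>0$, there is a controller with gain at least $J^*-\epsilon$ that has*

$$O\big(t^{(k-2)/2}\log^kt\big)$$

*memory states at time $t$. The constant depends on the process and on $\epsilon$.*

**Proof:** We may assume that $1/\epsilon$ is an integer. Let $\gamma$ be the least multiple of $\epsilon$ for which a $\gamma$-trap $\tau$ exists. Then $0<\gamma\le1+\epsilon$. By Lemma 3, a finite *fallback* controller earns $\rho\ge\gamma-2\epsilon$ almost surely from every state.

Fix a policy $b^*$ with gain at least $J^*-\epsilon$. By Lemma 4 there is a time $T$ such that, under $b^*$ and with probability at least $1-\epsilon$,

$$\rho-\epsilon\le e_t\le2\quad\text{for all }t\ge T.\tag{3}$$

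We define a *monitor* whose state is the counter together with a level $v_t$. The level is 1 before time $T$. From then on, $v_t$ is $\min(v_{t-1},e_t-\gamma)$ rounded down to a multiple of $\epsilon$. If this is negative, or if $e_t>2$, the level is set to 0.

The level never increases, and it reaches its limit $v_\infty$ in finite time. At time $t$ there are $O(\log^2t)$ monitor states with positive level. By Lemma 4, almost surely

$$v_\infty>0\quad\text{implies}\quad\rho\ge\gamma+v_\infty.\tag{4}$$

This also holds if the monitor is started at a later time from any of its states, since finitely many old tokens do not affect the limiting behavior of $e_t$. By (3), the policy $b^*$ has $E[v_\infty]\ge J^*-\gamma-4\epsilon$.

Now take a time $t$, a monitor state $\mu$ and a policy $b$. Let $\alpha_{t,\mu,b}(y)$ be the expectation of $v_\infty$ when, at time $t$, the process is in state $y$, the monitor is in state $\mu$, and $b$ takes control. This is a linear functional on $V$ of norm at most 1. By (4), it vanishes at $\tau$.

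Hence $\Lambda_{t,\mu}=\{\alpha_{t,\mu,b}:b\text{ a policy}\}$ lies in a fixed ball of a space of dimension $k-1$. It is convex, because policies can be averaged. Choose positive numbers $\delta_t$ proportional to $1/((t+2)\log^2(t+2))$, with sum $\epsilon$. The Bronshtein-Ivanov theorem gives a subset $\Lambda'_{t,\mu}\subseteq\Lambda_{t,\mu}$ of size $O(\delta_t^{-(k-2)/2})$ whose convex hull approximates every member of $\Lambda_{t,\mu}$ to within $\delta_t$, uniformly on $S$. Attach to each member of this subset a policy that produces it.

While the level is positive, the controller stores the monitor state $\mu$ and a functional $\alpha_t\in\Lambda'_{t,\mu}$. It draws $\alpha_0$ with mean within $\delta_0$ of the functional of $b^*$. Each step then proceeds as follows.

1. Let $b$ be the policy attached to $\alpha_t$. Play action $a$ with probability $b(a)$ and observe $o$.
2. Update the monitor to $\mu'$. If its level is 0, switch permanently to the fallback.
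3. Otherwise, draw $\alpha_{t+1}\in\Lambda'_{t+1,\mu'}$ with mean within $\delta_{t+1}$ of $\alpha_{t+1,\mu',\,b|ao}$.

Let $Y_t=\alpha_t(x_0|h_t)$ before the switch, and $Y_t=0$ afterwards. Conditioning on one step gives

$$\alpha_{t,\mu,b}(y)=E\big[\alpha_{t+1,\mu',\,b|ao}(y|ao)\big],$$

where the functional on the right is zero if $\mu'$ has level 0. Therefore $E[Y_{t+1}]\ge E[Y_t]-\delta_{t+1}$, and so $E[Y_t]\ge J^*-\gamma-5\epsilon$ for all $t$. Since $Y_t\le v_t$, the controller has $E[v_\infty]\ge J^*-\gamma-5\epsilon$.

By (4) and the guarantee of the fallback, $\rho\ge\gamma+v_\infty-2\epsilon$ almost surely. The gain is thus at least $J^*-7\epsilon$. The number of memory states at time $t$ is $O(\delta_t^{-(k-2)/2}\log^2t)$, which is the stated bound. $\square$

## 4. Necessary Memory

We now show that Theorem 3 is nearly tight. The controller will have to follow a point on a sphere. An error of size $\theta$ in its position risks permanent damage with probability about $\theta^2$. Over $t$ steps it therefore needs accuracy about $t^{-1/2}$ in each coordinate.

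We use the spectral gap theorem of Margulis (1980), Sullivan (1981) and Drinfeld (1984). For every $d\ge3$, there is a finite set of rotations of $\mathbb R^d$, closed under inverses, whose averaging operator has norm less than 1 on the mean-zero functions in $L^2$ of the unit sphere. Taking all products of a fixed length makes this norm smaller than any given $\lambda>0$. Call the resulting list of rotations $G$, and its averaging operator $\Phi$.

**Lemma 5** *There is a constant $C_d\ge1$ with the following property. Let $0<\theta\le1$ and $\lambda^\ell\le\theta^{d-1}$. If $g$ is a product of $\ell$ independent uniform elements of $G$, then $\Pr(|gz-z'|\le\theta)\le C_d\theta^{d-1}$ for all unit vectors $z,z'$.*

**Proof:** Let $f$ be the indicator of the cap of radius $\theta$ about $z$, and $f'$ that of the cap of radius $2\theta$ about $z'$. Their normalized areas $A,A'$ are both of order $\theta^{d-1}$. If $|gz-z'|\le\theta$, then $g$ maps the first cap into the second. Hence

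$$A\cdot\Pr(|gz-z'|\le\theta)\le\langle f,\Phi^\ell f'\rangle\le AA'+\lambda^\ell\sqrt{AA'}.$$

Dividing by $A$ proves the claim. $\square$

**Theorem 4** *Let $k\ge5$, $0<\eta<(k-3)/2$ and $0<\epsilon<1$. There is a process of rank at most $k$ with $J^*\ge1-\epsilon$, on which every policy with $\operatorname{rank}_t(b)=O(t^\eta)$ has $R_t/t\to0$ almost surely.*

**Proof:** Put $d=k-2$ and $p=\epsilon/2$. Define $\kappa>0$ by $2\eta/(d-1)=1-2\kappa$. Choose $\lambda<1$ so small that $\eta\log(1/p)\le\kappa\log(1/\lambda)$, and take $G$ as above.

*The process.* It holds a unit vector $z\in\mathbb R^d$, initially a fixed pole $z_0$. The actions are the entries of $G$ and one further action, *probe*. The observations are the entries of $G$, together with 0 and 1. Observation 1 earns reward 1, and all others earn 0.

Each step is independently a *slip* with probability $p$. In a slip the action is ignored, and a uniform entry of $G$ is applied to $z$ and observed. Otherwise the action is executed:

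- A rotation is applied to $z$, and 0 is observed.
- A probe passes with probability $(1+\langle z,z_0\rangle)/2=1-|z-z_0|^2/4$. If it passes, 1 is observed and $z$ is set to $z_0$. If it fails, 0 is observed and the process *breaks*.

A broken process produces slips as before, but all its probes fail.

Let $m$ and $m'$ be the weights of being intact and broken. Each action-observation pair acts linearly on the vector $(m,mz,m')$, and the probability of a history is $m+m'$. So the rank is at most $d+2=k$.

*A good policy.* Keep a stack of the slips that have not been undone. Play the inverse of the top entry if there is one, and probe otherwise. Every executed probe is made at $z_0$ and passes. A fraction $p$ of the steps are slips, and no more steps than that are spent undoing them. So $J^*\ge1-2p=1-\epsilon$.

*One probe.* Let $b$ satisfy the rank bound, and fix a large time $T$. For a constant $C$, the number $N=CT^\eta$ bounds $\operatorname{rank}_t(b)$ for all $t\le T$. Define $\theta$ by $NC_d\theta^{d-1}=1/2$, and let $\ell$ be the least integer with $\lambda^\ell\le\theta^{d-1}$. Our choices give

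$$\theta^{-2}=O(T^{1-2\kappa}),\qquad \ell=O(\log T),\qquad p^{-\ell}=O(T^\kappa).\tag{5}$$

Condition on a history $h$ with $|h|+\ell\le T$ that leaves the process intact, and on the next $\ell$ steps being slips. Let $w$ be these $\ell$ steps, and $z_w$ the resulting vector. The $\ell$ rotations are independent and uniform, whatever actions are chosen.

Let $f$ be the continuation after $hw$, up to and including the action of the first executed probe, if there is one. Write $P_w(f)$ for its probability. Until the outcome of that probe, the probabilities of the observations do not depend on $z$. So $P_w(f)$ equals $(b|hw)(f)$ times a factor that depends only on $f$. The finitely many measures $P_w$ therefore span a space of dimension at most $N$.

Choose among them a basis of maximal volume, known as a barycentric spanner (Awerbuch & Kleinberg, 2004). By Cramer's rule, every $P_w$ has coefficients of absolute value at most 1 in this basis. The sum $Q$ of the basis measures thus has mass at most $N$, and $P_w\le Q$ for every $w$.

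The continuation $f$ determines a rotation $g_f$, and the probe is made at $g_fz_w$. By Lemma 5, the probability that the probe is made within $\theta$ of the pole is at most

$$\sum_fQ(f)\,\Pr\big(|z_w-g_f^{-1}z_0|\le\theta\big)\le NC_d\theta^{d-1}=\tfrac12.$$

Any other probe fails with probability at least $\theta^2/4$. So the probability that this probe is made and passes is at most $1-\theta^2/8$.

*Many probes.* Divide time into slots of length $\ell$, and call a slot a *burst* if all its steps are slips. A *trial* waits for a whole burst and then for the next executed probe. It succeeds if that probe passes. The first trial starts at time 0, and each success starts a new trial. If a trial does not succeed, no reward follows its burst.

We apply the bound above, conditioning on the history before each trial's burst. The probability that $j$ trials succeed by time $T$ is at most $(1-\theta^2/8)^j$. So, except with probability $\exp(-\log^2T)$, at most $8\theta^{-2}\log^2T+1$ trials succeed by that time.

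Let $K=\lceil p^{-\ell}\log^2T\rceil$. Except with probability $T\exp(-\log^2T)$, every $K$ consecutive slots before time $T$ contain a burst. In that case each trial earns at most $(K+1)\ell+1$ up to time $T$.

Both exceptional probabilities are summable in $T$. By the Borel-Cantelli lemma and (5), almost surely

$$R_T=O\big(\theta^{-2}p^{-\ell}\ell\log^4T\big)=O\big(T^{1-\kappa}\log^5T\big).\qquad\square$$

When $k=5$, the process is a single qubit subject to rotations and measurements, with a classical flag that records whether it is broken. Thus for every $\eta<1$, one qubit can require more than order $t^\eta$ memory states.

## 5. Examples

Two further examples show how early the POMDP theory fails, and how far the failure extends.

### 5.1. A Process of Rank Three

It is known that optimizing over products of two small matrices can require an aperiodic sequence (Bousch & Mairesse, 2002). We normalize a problem of this kind so that any shortfall from the optimum becomes a probability of never being rewarded again.

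**Theorem 5** *For every process of rank at most two, automata come arbitrarily close to $J^*$. For every $0<\epsilon<1$, there is a process of rank three, with two actions and two observations, such that $J^*\ge1-\epsilon$ and every linear policy has gain 0.*

**Proof:** If the rank is at most two, $S$ is a point or a segment. Each shift of an endpoint is a nonnegative combination of the endpoints. The coefficients are the transition probabilities of a POMDP whose latent states are the endpoints. After adding the last action and observation to the latent state, the theorem of Chatterjee et al. (2022) quoted in the introduction applies.

For the example, the actions are named 2 and 3. The observations are 0 and 1, and the reward equals the observation. A *round* starts at time 0 and after each observation of 1.

If the action at step $t$ of a round is $a$, and this is its $j$th use in that round, put $s_t=a^j$. The numbers $s_1,s_2,\dots$ are distinct members of the increasing list

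$$s^*_1,s^*_2,\ldots=2,\,3,\,4,\,8,\,9,\,16,\,27,\,32,\ldots$$

of powers of 2 and 3. Fix $0<\beta<1$ and let $Z=\sum_t\beta^t/s^*_t$. We declare that, given its sequence of actions, a round ends exactly at step $t$ with probability $\beta^t/(Zs_t)$.

Summation by parts gives

$$\sum_t\frac{\beta^t}{s_t}=(1-\beta)\sum_t\beta^t\sum_{i\le t}\frac1{s_i}\le Z,$$

with equality only if $s_t=s^*_t$ for every $t$. So the process is well defined. Only the sorted sequence of actions ends a round with probability 1.

To see that the rank is at most three, use a vector $(m,y_2,y_3)$ that starts at $(1,1,1)$. The entry $m$ is the probability of the history. Under action $a$, put $e=\beta y_a/(aZ)$. Observation 1 sends the vector to $(e,e,e)$. Observation 0 subtracts $e$ from $m$, multiplies $y_a$ by $\beta/a$, and multiplies the remaining entry by $\beta$. These updates are linear.

If every round is played in sorted order, the rounds are independent, and their mean length tends to 1 as $\beta\to0$. So $J^*\ge1-\epsilon$ for small $\beta$.

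The sorted sequence is not eventually periodic, because the ratio of its two action counts tends to the irrational number $\log3/\log2$. An automaton that sees only zeros does play an eventually periodic sequence. It can begin a round in only finitely many memory states. So the conditional probability that a round never ends is bounded below by a positive constant, and the total reward is almost surely finite.

Every automaton therefore has gain 0, and by Theorem 1 so does every linear policy. By the first part of the theorem, the rank is exactly three. $\square$

### 5.2. Other Classes of Policies

One could look for a richer class of policies that is nearly optimal and can still be evaluated. No such class exists. We use the Post correspondence problem (Post, 1946), encoded by matrices in the manner of Paterson (1970).

**Theorem 6** *No algorithm, given a valid PSR with rational parameters and rewards, halts exactly when $J^*>0$.*

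**Proof:** An instance of Post's problem assigns to each letter of a finite alphabet two strings over the digits $\{1,2\}$. For a nonempty word $w$, concatenate the first strings and the second strings of its letters. Let $f(w)$ be the difference of the two results, read in base 3. The instance is solvable when $f(w)=0$ for some $w$. The unsolvable instances are not recursively enumerable.

We build a process that runs in rounds of three phases.

1. Ignoring the actions, it emits a nonempty word $w$ with uniform letters and geometric length, followed by an end marker.
2. The policy spells a nonzero integer $D$, while the process emits blanks. The first action sets $D=\pm1$. Each later action either appends a binary digit to $|D|$ or submits $D$.
3. On submission at step $n$ of the round, the process fails with probability $c^n(f(w)-D)^2$, and never gives reward again. Otherwise it gives reward 1 and starts a new round.

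Let $z$ be the integer vector consisting of 1, the two base 3 numbers, and $D$. Each step of a round multiplies $z$ by an integer matrix, determined by the phase, the sign of $D$, the action and the observation. So $c^n\,z\otimes z$ evolves linearly, and the failure probability is a linear function of it. Since $z$ grows at most exponentially, we can compute a rational $c>0$ that keeps this probability at most 1.

For each phase and sign, keep its weight, and its weight times $c^n\,z\otimes z$. Keep one more weight for failure. Starting a new round is also linear in these coordinates. This gives a rational linear representation, and linear algebra converts it to a rational PSR.

If the instance is unsolvable, the policy can always submit $D=f(w)$, which takes $O(|w|)$ steps. It never fails, and its rounds are independent with finite mean length. So $J^*>0$.

Suppose instead that $f(w_0)=0$. A round with word $w_0$ that is submitted at step $n$ fails with probability at least $c^n$. So under any policy, for each $n$, almost surely only finitely many rewarded rounds have word $w_0$ and length at most $n$. If infinitely many rounds are completed, a positive fraction of them have word $w_0$, and the lengths of those rounds tend to infinity. The mean round length then tends to infinity, and $\rho=0$. If only finitely many are completed, again $\rho=0$. So $J^*=0$.

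Thus $J^*>0$ exactly when the instance is unsolvable. $\square$

**Corollary 2** *Suppose that, given a rational PSR, the policies in some class can be enumerated, and their gains can be approximated from below by an algorithm. Then there is a rational PSR with $J^*>0$ on which every policy in the class has gain 0.*

**Proof:** Otherwise, a search through the class for a positive lower bound would halt exactly when $J^*>0$. $\square$

## 6. Conclusion

PSRs and POMDPs differ sharply when they must be controlled over a single infinite history. Finite memory suffices for POMDPs and for PSRs with a reset. In general it fails from rank three onward, and linear policies do no better than automata. A rank $k$ process can force the rank of a nearly optimal policy to grow like $t^{k/2-O(1)}$, and growth of this kind is always enough.

Two quantitative questions remain. For $k\ge5$ we have placed the worst-case exponent between $(k-3)/2$ and $(k-2)/2$, but have not found its exact value. Also, Theorem 1 gives no bound on the size of the automaton, so linear policies may still be valuable as compact descriptions of large controllers.
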